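# Shallow Individually Fair Tree Ensembles Are Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what an ensemble of depth-$k$ decision trees can compute once it must be individually fair. For a fair metric that ignores a sensitive subspace, the answer depends on the smallest number $\kappa$ of features in a nonzero fair linear score. If $\kappa>k$, nearly fair scores are nearly polynomials of degree $k$, by a Gaussian inequality whose constant is attained. If $\kappa>2k$, fair *decisions* also collapse to those of a degree-$k$ polynomial, whatever the number of trees and the size of their leaf values. Neither threshold can be lowered. For every depth and every sensitive subspace, we also identify the best adversarial logistic risk that boosted trees can reach as the range of the sensitive directions grows.

## 1 Introduction

Vargo et al. (2021) introduced BuDRO to bring individual fairness to gradient boosted decision trees. The appeal of trees is their flexibility: even stumps generate an infinite-dimensional model, which interpolates any generic training set.

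The two ingredients of BuDRO have different geometries. A tree splits along coordinate axes, while the fair metric ignores a learned subspace that is oblique to them. Single trees will typically be unfair, so the ensemble must become fair through cancellation between trees. We ask how much flexibility survives this cancellation. Our main contributions are:

1. We show that, below a sharp depth threshold, the fair decisions of any ensemble are those of a polynomial whose degree is at most the depth. On a finite sample the statement is exact.
2. We show that fair scores collapse to polynomials up to twice that depth, with an explicit stability constant that cannot be improved in general.
3. We determine the limiting optimal adversarial logistic risk at every depth. A generic $s$-dimensional sensitive subspace lowers the order of the nonparametric interactions from $k$ to $k-s$.

## 2 Individual fairness for trees of bounded depth

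### 2.1 The fair metric and the adversarial cost function

Let $A\subsetneq\mathbb R^d$ be the sensitive subspace, let $V=A^\perp$, and let $Q$ be the orthogonal projector onto $V$. The fair metric is $d_x(x,x')=\|Q(x-x')\|$. We call a function *fair* if it is constant on each coset of $A$. Write $B_R=\{a\in A:\|a\|\le R\}$. The points of $x+B_R$ are the *counterfactuals* of $x$ within range $R$.

Labels lie in $\{0,1\}$, and a score $f$ makes the decision $\mathbf 1\{f>0\}$. Let $W$ be the optimal transport cost between laws of $(X,Y)$ when moving an input costs $d_x^2$ and labels cannot change. Given data $(x_i,y_i)_{i\le n}$ and a budget $\epsilon$, BuDRO minimizes

$$L(f)=\max\Big\{\sum_{i,j}\Pi_{ij}\,\ell(f(x_i),y_j):\ \Pi\ge0,\ \sum_i\Pi_{ij}=\tfrac1n,\ \sum_{i,j}\Pi_{ij}d_x^2(x_i,x_j)\le\epsilon\Big\}.$$

This adversary visits only training inputs. We write $L^R(f)$ for the same program with $\ell(f(x_i),y_j)$ replaced by $\max_{a\in B_R}\ell(f(x_i+a),y_j)$, so that it also visits their counterfactuals. For fair $f$, the two costs agree.

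### 2.2 Tree ensembles and fair polynomials

For $k\ge1$, let $\mathcal F_k$ be the set of finite sums of axis-aligned trees of depth at most $k$. A *$k$-junta* is a function of at most $k$ coordinates. Every member of $\mathcal F_k$ is a sum of $k$-juntas, one per leaf. Conversely, products of $k$ threshold indicators span the step functions of $k$ coordinates. Hence $\mathcal F_k$ approximates every sum of continuous $k$-juntas uniformly on compact sets.

Let $\mathcal P_k$ be the space of fair polynomials of degree at most $k$, and let $D=\dim\mathcal P_k=\binom{\dim V+k}{k}$. These polynomials are sums of $k$-juntas, so depth-$k$ ensembles can always imitate them. Whether they can do more is governed by

$$\kappa=\min\{|\operatorname{supp}v|:\ v\in V,\ v\ne0\}.$$

This is the *spark* (Donoho & Elad, 2003) of a matrix whose rows span $A$. By duality,

$$\kappa>j\iff\text{the map }A\to\mathbb R^S,\ a\mapsto a_S,\text{ is onto whenever }|S|\le j.\tag{1}$$

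We have $\kappa\le\dim A+1$, with equality for generic $A$.

### 2.3 Related work

**Individually fair trees.** Individual fairness is due to Dwork et al. (2012). The subspace metric and the adversarial risk are due to Yurochkin et al. (2020). Vargo et al. (2021) study optimization and generalization for fair boosting, and Ranzato et al. (2021) train and verify trees under coordinatewise similarity relations. We know of no earlier characterization of what tree ensembles can express under an oblique fair metric.

**Invariant threshold functions.** The closest antecedent of our main theorem is the group-invariance theorem of Minsky & Papert (1969). It replaces a score with invariant sign by an invariant score, by averaging over a finite group. For infinite translation groups, they show that this can fail when the weights are unbounded. We identify a condition under which no bound on the weights is needed. Our counterexamples extend the translation-equivariant exponential means of Nagumo (1930).

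**Products of linear forms.** For *exactly* fair polynomial scores, our question translates into one about ideals generated by products of linear forms. Tohăneanu (2010) identified these ideals in the range $k<\kappa$, and Burity, Tohăneanu & Xie (2020) decomposed them in general. We use the latter result in Section 4. Neither result gives a stability bound or constrains scores of which only the sign is invariant.

Our proof removes one summand at a time by differencing, as in the Darmois–Skitovich theorem (Kagan et al., 1973). The induction in Lemma A.3 was suggested by the local-to-global positivity principle of Einsiedler et al. (2003), although it does not use their theorem.

## 3 Theoretical results

We begin with decisions, under two assumptions. All proofs are in Appendix A.

**Assumption 3.1 (shallow trees).** $\kappa>2k$.

**Assumption 3.2 (general position).** $n>D$, and no nonzero $p\in\mathcal P_k$ vanishes at $D$ of the points $x_1,\dots,x_n$.

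The second assumption holds almost surely for an i.i.d. sample of size $n>D$ when $QX$ has a density on $V$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there is a finite $R_0$, depending only on $A$, $k$ and the points, with the following property. For every $f\in\mathcal F_k$ there is $p\in\mathcal P_k$ such that*

$$\min_{a\in B_{R_0}}f(x_i+a)\ \le\ p(x_i)\ \le\ \max_{a\in B_{R_0}}f(x_i+a)\qquad(i=1,\dots,n).\tag{2}$$

There is no error term, and $R_0$ does not depend on the number of trees or on their leaf values. This uniformity is the main difficulty. One would like to average $f$ along $A$, but a score with a fair sign may grow so quickly along $A$ that no average is nearly invariant. We control this growth by a Harnack-type inequality, proved by induction on the family of feature sets that the ensemble uses.

Let $G_R(f)$ be the set of $x$ such that $f$ makes the same decision throughout $x+B_R$.

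**Corollary 3.4.** *Suppose $\kappa>2k$.*

*(i) Under Assumption 3.2, for the logistic or the 0–1 loss, all labels, all $\epsilon\ge0$ and all $R\ge R_0$,*

$$\inf_{f\in\mathcal F_k}L^R(f)=\inf_{p\in\mathcal P_k}L(p).$$

*(ii) If $QX$ has a density on $V$, then*

$$\lim_{R\to\infty}\ \sup_{f\in\mathcal F_k}\ \inf_{p\in\mathcal P_k}\ \mathbb P\big(X\in G_R(f),\ \mathbf 1\{f(X)>0\}\ne\mathbf 1\{p(X)>0\}\big)=0.$$

Thus an ensemble is asymptotically a polynomial classifier on the individuals whom it treats consistently.

The restricted cost $L$ does not detect this limitation. If the $x_i$ have distinct first coordinates, stumps take arbitrary values on them, so $\inf_{\mathcal F_1}L$ is the infimum over all functions. This does not conflict with the generalization theorem of Vargo et al., which assumes that the losses are already Lipschitz in $d_x$.

Assumption 3.1 cannot be weakened to $\kappa\ge 2k$.

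**Proposition 3.5.** *Let the $x_i$ be i.i.d., with $QX$ having a positive density on $V$. If $\kappa<2k$ and $\dim V\ge2$, then almost surely, for all large $n$, no $R_0$ has the property in Theorem 3.3. For every $k$, the same failure occurs for some $A$ with $\kappa=2k$.*

We turn to scores. Define

$$\alpha_j=\min\Big\{\sum_{i\notin S}v_i^2:\ v\in V,\ \|v\|=1,\ |S|=j\Big\}.$$

This number is positive exactly when $j<\kappa$.

**Theorem 3.6.** *Suppose $\kappa>k$. Let $X\sim N(0,\Sigma)$, where $\Sigma$ has condition number $\chi<\infty$, and let $X'$ be a conditionally independent copy of $X$ given $QX$. Every sum $f$ of square-integrable $k$-juntas satisfies*

$$\min_{p\in\mathcal P_k}\mathbb E\,(f(X)-p(X))^2\ \le\ \frac{\chi^{k+1}}{2\,\alpha_1\cdots\alpha_k}\ \mathbb E\,(f(X)-f(X'))^2.\tag{3}$$

*If $\Sigma=I_d$ and $V$ is spanned by $(1,\dots,1)$, then for every $k<d$ equality holds for some $f\notin\mathcal P_k$.*

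The right side measures only the *average* effect of resampling the sensitive directions. The dimension enters only through $\chi$ and the $\alpha_j$. If $\kappa\le k$, no such inequality holds: for a sparsest nonzero $v\in V$, the function $\cos(v\cdot x)$ is a fair $k$-junta.

## 4 Trees of arbitrary depth

We now allow any $A$ and $k$. Put $V_S=\{v\in V:\operatorname{supp}v\subseteq S\}$. Let $\mathcal H_k$ be the span of the products $p\,g$, where $|S|\le k$, $p\in\mathcal P_{k-|S|}$, and $g$ is a continuous function of the orthogonal projection of $x$ onto $V_S$. Each such product is a fair sum of $k$-juntas.

Let $U\subset V$ be compact and convex, with nonempty interior in $V$. Let $P_*$ be a data distribution under which $QX\in U$ and both labels have positive probability. For the logistic loss, the population adversarial risk on the input space $U+B_R$ is

$$L_r^R(f)=\sup\{\mathbb E_P\,\ell(f(X),Y):\ P(X\in U+B_R)=1,\ W(P,P_*)\le\epsilon\}.$$

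For fair $f$, this does not depend on $R$, and we write $L_r(f)$.

**Theorem 4.1.** *For every $A$, $k$ and $\epsilon>0$,*

$$\lim_{R\to\infty}\ \inf_{f\in\mathcal F_k}L_r^R(f)=\inf_{h\in\mathcal H_k}L_r(h).\tag{4}$$

If $k<\kappa$, then $\mathcal H_k=\mathcal P_k$. For generic $A$ of dimension $s$, we have $\dim V_S=\max(|S|-s,0)$. The arbitrary functions $g$ then have at most $k-s$ arguments, and cancellation between trees adds only polynomial factors.

## 5 Examples

**A depth hierarchy.** Let $k<\kappa$ and $0\ne v\in V$. Take $X=Jv$ with $J\sim\mathrm{Binomial}(k+1,1/2)$, and let $Y$ be the parity of $J$. The classes are equally likely, and their moments agree up to order $k$. Jensen's inequality gives $L_r(p)\ge\log2$ on $\mathcal P_k$, so (4) equals $\log 2$, the risk of the zero score. A fair polynomial of degree $k+1$ separates the classes, so at depth $k+1$ the value (4) tends to $0$ with $\epsilon$. Without fairness, stumps classify these data perfectly.

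**The metrics used with BuDRO.** In the experiments of Vargo et al., $A$ is spanned by the protected coordinate axes and one regression direction $w$. If $w$ has no zero entry on the other coordinates, then $\kappa=2$. Theorem 3.3 does not apply, but Theorem 4.1 does. In the limit (4), stumps reduce to robust linear logistic regression on $Qx$. Depth two gives fair quadratics plus univariate functions of the contrasts $w_jx_i-w_ix_j$ between unprotected features.

**Scores versus decisions.** Suppose $k<\kappa<2k$ and $\dim V\ge2$. The proof of Proposition 3.5 gives fair decision rules with transcendental boundaries that depth-$k$ ensembles can approximate. Yet Theorem 4.1 shows that the limiting logistic objective gains nothing over $\mathcal P_k$. The scores behind those rules vary exponentially along $A$, which the logistic adversary penalizes.

## 6 Summary and discussion

Under a subspace fair metric, adding trees does not compensate for insufficient depth. Fair scores are polynomial below depth $\kappa$, and fair decisions are polynomial below depth $\kappa/2$.

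Our proof gives no explicit bound on $R_0$, and we do not classify fair decisions when $\kappa\le2k$. We also let counterfactuals vary continuously along $A$, as the unrestricted adversary does. An adversary confined to valid categorical inputs would need a separate analysis.

## A Proofs of theoretical results

### A.1 Proof of Theorem 3.3

Assume $\kappa>2k$. We first work with $m=D+1$ points in general position. The vectors $(p(x_i))_{i\le m}$, for $p\in\mathcal P_k$, form a hyperplane $\{t:\sum_ic_it_i=0\}$, and every $c_i$ is nonzero.

For $I\subseteq[d]$, put $E_I=\{x:x_I=0\}$ and $A_I=A\cap E_I$. By (1),

$$E_I=E_J+A_I\qquad\text{if }I\subseteq J\text{ and }|J|\le2k.\tag{5}$$

If $|S|,|S'|\le k$ and $a\in A_{S\cap S'}$, then (1) gives $b\in A$ with $b_S=0$ and $b_{S'}=a_{S'}$. So $A_S+A_{S'}=A_{S\cap S'}$. By induction, every nonempty family $\mathcal S$ of $k$-subsets of $[d]$ satisfies

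$$\sum_{S\in\mathcal S}A_S=A_{\cap\mathcal S}.\tag{6}$$

For $|I|\le k$, the *fiber* $F_i^I=(x_i+A)\cap E_I$ is a nonempty coset of $A_I$. Fix a base point $x_i^I$ in it, with $x_i^\emptyset=x_i$.

Let $\mathcal G(\mathcal S)$ consist of the functions $p+\sum_{S\in\mathcal S}f_S(x_S)$ with $p\in\mathcal P_k$ and each $f_S$ smooth. This space is closed under translation, differentiation and compactly supported convolution. Moreover,

$$f\in\mathcal G(\mathcal S),\ b\in A_S\quad\Longrightarrow\quad\partial_bf,\ \ f(\cdot+b)-f\ \in\ \mathcal G(\mathcal S\setminus\{S\}).\tag{7}$$

In the next three lemmas, $\mathcal S$ is nonempty and $I\subseteq\bigcap\mathcal S$. Convergence *on* an affine subspace means locally uniform convergence of the restrictions and of all their derivatives.

**Lemma A.1.** *If $f_j\in\mathcal G(\mathcal S)$ and $\partial_af_j\to0$ on $E_I$ for every $a\in A_I$, then $f_j-p_j\to0$ on $E_I$ for some $p_j\in\mathcal P_k$.*

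*Proof.* Consider constant-coefficient differential operators along $E_I$, modulo the ideal generated by $\{\partial_a:a\in A_I\}$. Let $i_1,\dots,i_t\notin I$ be distinct, with $0\le t\le k$. By (5), any directional derivative along $E_I$ is congruent to a combination of the $\partial_i$ with $i\notin I\cup\{i_1,\dots,i_t\}$. Rewriting one factor at a time, every product of $k+1$ directional derivatives is congruent to a combination of products of $k+1$ *distinct* coordinate derivatives. These annihilate $\mathcal G(\mathcal S)$.

Hence all derivatives of $f_j$ of order $k+1$ along $E_I$ tend to $0$ on $E_I$. By Taylor's theorem, $f_j-q_j\to0$ on $E_I$ for some polynomials $q_j$ on $E_I$ of degree at most $k$.

Now $\partial_aq_j\to0$ for all $a\in A_I$. By finite dimensionality, the distance from $q_j$ to the $A_I$-invariant polynomials of degree at most $k$ tends to $0$. These are the restrictions of members of $\mathcal P_k$, because $Q$ maps $E_I$ onto $V$ with kernel $A_I$. ∎

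**Lemma A.2.** *If $f_j\in\mathcal G(\mathcal S)$ tends to $0$ on each fiber $F_i^I$, then it tends to $0$ on $E_I$.*

*Proof.* We induct on $|\mathcal S|$. Put $J=\bigcap\mathcal S$, and first suppose $I=J$. It suffices to find $p_j\in\mathcal P_k$ with $f_j-p_j\to0$ on $E_I$. Indeed, then $p_j(x_i)=p_j(x_i^I)\to0$ for all $i$, so $p_j\to0$ by general position.

If $|\mathcal S|=1$, then $f_j$ already agrees on $E_I$ with a member of $\mathcal P_k$. Otherwise, take $S\in\mathcal S$ and $b\in A_S\subseteq A_I$. The functions $\partial_bf_j$ tend to $0$ on the fibers, so (7) and the induction hypothesis show that they tend to $0$ on $E_I$. By (6), this holds for every $b\in A_I$. Lemma A.1 supplies $p_j$.

For $I\subsetneq J$, use (5) to write $E_I=E_J\oplus A'$ with $A'\subseteq A_I$. Let $\partial^\beta$ be any derivative along $A'$, of any order, and let $(b_j)$ be any bounded sequence in $A'$. The functions $(\partial^\beta f_j)(\cdot+b_j)$ tend to $0$ on each $F_i^J\subseteq F_i^I$, and hence on $E_J$. As $\beta$ and $(b_j)$ are arbitrary, $f_j\to0$ on $E_I$. ∎

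Applying Lemma A.2 to $\partial_af_j$ and then Lemma A.1 to $f_j$, we obtain, for $f_j\in\mathcal G(\mathcal S)$,

$$\partial_af_j\to0\text{ on every }F_i^I\text{ for all }a\in A_I\quad\Longrightarrow\quad\sum_ic_if_j(x_i^I)\to0.\tag{8}$$

The next lemma is the main step. Write $t_-=\max(-t,0)$. For $a\in A_I$, define

$$u_f(a)=\sum_i|c_if(x_i^I+a)|,\qquad u_f^-(a)=\sum_i\big(c_if(x_i^I+a)\big)_-.$$

Let $M_f(a,r)$ and $M_f^-(a,r)$ be their Lebesgue integrals over the ball in $A_I$ with center $a$ and radius $r$.

**Lemma A.3.** *For every $r>0$ there are $r'\ge r$ and $C$ such that $M_f(0,r)\le C\,M_f^-(0,r')$ for all $f\in\mathcal G(\mathcal S)$.*

*Proof.* Since $r$ is arbitrary, the statement does not depend on the base points. We induct on $|\mathcal S|$. Put $J=\bigcap\mathcal S$.

It suffices to treat $I=J$. For smaller $I$, take $x_i^I=x_i^J$ and apply the inequality for $J$ to $f(\cdot+b)$. Then integrate over $b$ in the radius-$r$ ball of the orthogonal complement of $A_J$ in $A_I$.

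So let $I=J$. If $|\mathcal S|=1$, then $f$ agrees on $E_I$ with a member of $\mathcal P_k$. Thus $\sum_ic_if(x_i^I+a)=0$, which gives $u_f=2u_f^-$. Now suppose $|\mathcal S|\ge2$.

*Step 1: a Harnack-type inequality.* Let $S\in\mathcal S$, $b\in A_S$ and $g=f(\cdot+b)-f$. Pointwise,

$$u_f(\cdot+b)\le u_g+u_f,\qquad u_g^-\le u_f^-(\cdot+b)+u_f.$$

By (7), the induction hypothesis applies to $g$ and its translates. So for each $r$ there are $r'\ge r$ and $C$, independent of $f$, $a\in A_I$ and $b$, such that

$$M_f(a+b,r)\le C\big[M_f(a,r')+M_f^-(a+b,r')\big].$$

By (6), any difference $a-a'$ in $A_I$ is a sum of vectors $b_S\in A_S$ of norm $O(\|a-a'\|)$. Apply the last inequality $|\mathcal S|$ times. For each $r$, we obtain $\rho(r)\ge r$ and $K(r)$ such that

$$M_f(a,r)\le K(r)\big[M_f(a',\rho(r))+M_f^-(0,K(r)N)\big]\tag{9}$$

whenever $N\ge1$ and $\|a\|,\|a'\|\le4N$. Neither $\rho(r)$ nor $K(r)$ depends on $N$ or $f$.

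*Step 2: two-sided bounds.* Suppose the lemma fails for some $r$. Choose $f_j\in\mathcal G(\mathcal S)$ with $M_{f_j}(0,r)>jM_{f_j}^-(0,j)$. Put $\rho_1=\rho(r)$ and $\rho_2=\rho(\rho_1)$. Rescale so that $M_{f_j}(0,\rho_1)=1$. Then $M_{f_j}^-(0,j)<1/j$.

Given $N$, choose $j=j(N)\ge2N$ large enough. Use (9) at radius $r$ with $a'=0$, and at radius $\rho_1$ with the two centers exchanged. This gives

$$M_{f_j}(a,r)\le2K(r),\qquad M_{f_j}(a,\rho_2)\ge\frac1{2K(\rho_1)}\qquad(\|a\|\le4N).$$

Let $e=\dim A_I$. Integrate the first bound over $\|a\|\le4N$ and the second over $\|a\|\le N/2$. For large $N$,

$$M_{f_j}(0,3N)\le C_1N^e,\qquad M_{f_j}(0,N)\ge C_2N^e,\tag{10}$$

where $C_1,C_2>0$ do not depend on $N$.

*Step 3: averaging.* Let $\phi:A_I\to[0,1]$ be smooth, equal to $1$ on the unit ball, and zero outside the ball of radius $2$. Define $g_N\in\mathcal G(\mathcal S)$ by

$$g_N(x)=N^{-e}\int_{A_I}\phi(a/N)\,f_{j(N)}(x+a)\,da.$$

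Derivatives along $A_I$ can be moved onto $\phi$. By the first bound in (10), those of order $t\ge1$ are $O(N^{-t})$ on the radius-$N$ ball about $x_i^I$ in $F_i^I$. So (8) gives $\sum_ic_ig_N(x_i^I)\to0$. But the second bound in (10) gives

$$\sum_ic_ig_N(x_i^I)=N^{-e}\int_{A_I}\phi(a/N)\big(u_{f_j}-2u_{f_j}^-\big)(a)\,da\ \ge\ C_2-\frac2{j(N)}.$$

This is a contradiction. ∎

*Proof of Theorem 3.3.* For each subset of $m=D+1$ sample points, apply Lemma A.3 with $\mathcal S$ the family of all $k$-sets, $I=\emptyset$ and $r=1$. Let $R_0$ be one plus the largest resulting $r'$.

Fix $f\in\mathcal F_k$. Each constraint in (2) defines a convex subset of the $D$-dimensional space $\mathcal P_k$. By Helly's theorem, it suffices to satisfy any $m$ of them.

Suppose that $m$ constraints are incompatible. The product of their intervals then misses the hyperplane $\sum_ic_it_i=0$. After replacing $f$ by $-f$ if necessary, the numbers $\mu_i=\min_{a\in B_{R_0}}c_if(x_i+a)$ have a positive mean $\gamma$. Choose $p\in\mathcal P_k$ with $c_ip(x_i)=\mu_i-\gamma$ for each $i$. Then $c_i(f-p)\ge\gamma$ on $x_i+B_{R_0}$.

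Convolve $f-p$ along $A$ with a smooth probability density supported in $B_1$, and call the result $g$. By (1), this density has a smooth marginal density on every $k$ coordinates. So each junta becomes smooth, and $g\in\mathcal G(\mathcal S)$. Since $c_ig\ge\gamma$ on $x_i+B_{R_0-1}$, we have $M_g^-(0,r')=0<M_g(0,1)$. This contradicts Lemma A.3. ∎

### A.2 Proofs of Corollary 3.4 and Proposition 3.5

*Proof of Corollary 3.4.* (i) Both losses are monotone in the score for each label. The polynomial in (2) therefore satisfies $\ell(p(x_i),y)\le\max_{a\in B_R}\ell(f(x_i+a),y)$, so $L(p)\le L^R(f)$.

Conversely, approximate any $p\in\mathcal P_k$ by ensembles, uniformly on $\bigcup_i(x_i+B_R)$. For the 0–1 loss, first subtract a small positive constant from $p$. This preserves its decisions on the sample and removes its zeros there.

(ii) Fix $\tau>0$. For given $f$ and $R$, the disagreement sets in the statement, indexed by $p$, have VC dimension at most $D$. By the $\varepsilon$-net theorem (Haussler & Welzl, 1987), there is $n=n(D,\tau)>D$ such that an i.i.d. sample of size $n$ meets all those of probability above $\tau$, with probability at least $2/3$.

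Almost every sample has a finite $R_0$. For all large $R$, independently of $f$, the event $R_0\le R$ thus has outer probability above $1/2$. Some sample has both properties. The polynomial given by (2) has no disagreement on that sample, so its disagreement probability is at most $\tau$. ∎

*Proof of Proposition 3.5.* If $\kappa<2k$, write a sparsest nonzero $v\in V$ as $\xi-\xi'$, where $\xi$ and $\xi'$ have at most $k$ and $k-1$ nonzero entries. Choose $w\in V$ independent of $v$, and put

$$F(x)=e^{\xi\cdot x}-(w\cdot x)e^{\xi'\cdot x}=e^{\xi'\cdot x}\big(e^{v\cdot x}-w\cdot x\big).$$

For $\kappa=2k$, let $d=3k$, and let $\xi_1,\xi_2,\xi_3$ be the indicators of three disjoint blocks of size $k$. Take $V=\operatorname{span}(\xi_1-\xi_3,\xi_2-\xi_3)$ and $F(x)=e^{\xi_1\cdot x}+e^{\xi_2\cdot x}-e^{\xi_3\cdot x}$.

In both cases, $F$ is a sum of continuous $k$-juntas with a fair sign. In suitable linear coordinates on $V$, the sign changes across $t=e^s$ or across $t=\log(1-e^s)$. No nonzero polynomial vanishes on either hypersurface. To see this, fix any other coordinates, divide out the largest power of $t$, and let $s\to-\infty$.

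Almost surely, the $Qx_i$ are dense in $V$ and every $F(x_i)$ is nonzero. For all $n$ and $R_0$, uniform approximation gives an ensemble with the strict sign of $F$ on $\bigcup_{i\le n}(x_i+B_{R_0})$. If the property in Theorem 3.3 held for infinitely many $n$, we would obtain polynomials $p_n\in\mathcal P_k$ with $p_n(x_i)F(x_i)>0$ for $i\le n$. A limit point $p\ne0$ of their normalizations satisfies $pF\ge0$ everywhere. It must vanish on the hypersurface, which is impossible. ∎

### A.3 Proof of Theorem 3.6

Write $X=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. The Hermite expansion identifies $f(X)$ with a sequence of symmetric tensors $T_q\in(\mathbb R^d)^{\otimes q}$, normalized so that $\mathbb Ef(X)^2=\sum_q\|T_q\|^2$. Conditioning on the projection of $Z$ onto a subspace $E$ projects each $T_q$ orthogonally onto $E^{\otimes q}$ (Janson, 1997, Chapter 4).

Let $G_q$ be the projection of $T_q$ onto $(\Sigma^{1/2}V)^{\otimes q}$. The tensors $G_0,\dots,G_k$ define a polynomial $p\in\mathcal P_k$, and

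$$\tfrac12\mathbb E(f(X)-f(X'))^2=\sum_q\|T_q-G_q\|^2,$$

$$\mathbb E(f(X)-p(X))^2=\sum_{q\le k}\|T_q-G_q\|^2+\sum_{q>k}\|T_q\|^2.$$

Put $\alpha=\alpha_1\cdots\alpha_k$ and $\beta=\alpha\chi^{-(k+1)}\le1$. It suffices to prove $\|T-G\|^2\ge\beta\|T\|^2$ for $T=T_q$ and $G=G_q$ with $q>k$. We may assume $G\ne0$.

Let $\Lambda$ apply $\Sigma^{-1/2}$ in each of the first $k+1$ slots, and then keep only the entries whose first $k+1$ indices are distinct. The tensor of a function of $X_S$ lies in $(\Sigma^{1/2}\mathbb R^S)^{\otimes q}$. Since $f$ is a sum of $k$-juntas, $\Lambda T=0$.

Let $\tilde G$ be the result of applying only the first of these two operations to $G$. Let $w_j$ be the sum of the squared entries of $\tilde G$ whose first $j$ indices are distinct, so that $w_1=\|\tilde G\|^2$. For $j\le k$, fixing every index except the $(j+1)$st leaves a vector in $V$. The definition of $\alpha_j$ therefore gives $w_{j+1}\ge\alpha_jw_j$. Consequently,

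$$\|\Lambda G\|^2=w_{k+1}\ge\alpha\,\lambda_{\max}(\Sigma)^{-(k+1)}\|G\|^2.$$

Also $\|\Lambda\|^2\le\lambda_{\min}(\Sigma)^{-(k+1)}$. As $\Lambda(G-tT)=\Lambda G$, we get $\|G-tT\|^2\ge\beta\|G\|^2$ for every real $t$. At $t=\|G\|^2/\|T\|^2$, the left side equals $\|G\|^2\|T-G\|^2/\|T\|^2$. This proves (3).

For equality, take $\Sigma=I_d$ and $V=\operatorname{span}(v)$ with $v=d^{-1/2}(1,\dots,1)$. Then $\alpha=\prod_{j\le k}(1-j/d)$. Let $T$ be $v^{\otimes(k+1)}$ with all entries at distinct indices set to zero. The corresponding function is a sum of $k$-juntas and is orthogonal to $\mathcal P_k$. We have $\|T\|^2=1-\alpha$ and $G=(1-\alpha)v^{\otimes(k+1)}$, so $\|T-G\|^2=\alpha\|T\|^2$. ∎

### A.4 Proof of Theorem 4.1

We use two published results.

**Malgrange–Ehrenpreis approximation** (Hörmander, 1990, §7.6). On a convex open set, every smooth solution of a system $P_1(\partial)h=\dots=P_N(\partial)h=0$ with constant coefficients is a locally uniform limit of sums of exponential-polynomial solutions.

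**Products of linear forms** (Burity et al., 2020, Theorem 2.2). Let $l_1,\dots,l_N$ be nonzero real linear forms, and let $1\le t\le N$. The ideal generated by the products of $t$ forms with distinct indices equals $\bigcap_{\mathfrak p}\mathfrak p^{\,t-|S(\mathfrak p)|}$. Here $\mathfrak p$ ranges over the ideals generated by subsets of the forms, $S(\mathfrak p)=\{i:l_i\notin\mathfrak p\}$, and nonpositive powers denote the whole ring.

The infimum on the left of (4) is nondecreasing in $R$ and at most $\log2$. Call its limit $\lambda$. Uniform approximation by ensembles gives $\lambda\le\inf_{\mathcal H_k}L_r$. For the converse, choose $f_R\in\mathcal F_k$ with $L_r^R(f_R)\le\lambda+1/R$, for $R\ge1$. Let $\bar P$ be the law of $(QX,Y)$ under $P_*$, and let $\Delta=\operatorname{diam}U$.

*Step 1: a fair limit.* Starting from $\bar P$, the adversary can move a fraction $\min(1,\epsilon/\Delta^2)$ of each class to any point of $U+B_R$. Since $\ell(t,0)+\ell(t,1)\ge|t|$, we have $|f_R|\le C$ on $U+B_R$, with $C$ independent of $R$.

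Let $\zeta$ have a smooth density on $A$ supported in $B_{1/2}$, and put $\tilde f_R(x)=\mathbb Ef_R(x+R\zeta)$. On $U+B_{R/4}$, this function is bounded by $C$, and its first derivatives along $A$ are $O(1/R)$. A subsequence converges weak-$*$ on bounded subsets of $O=\operatorname{int}U+A$ to a bounded function $h$. In the sense of distributions,

$$\partial_ah=0\quad(a\in A),\qquad\Big(\prod_{i\in T}\partial_i\Big)h=0\quad(T\subseteq[d],\ |T|=k+1).\tag{11}$$

*Step 2: smoothing.* Let $Z$ have a smooth density with compact support in $O$. For small $\theta>0$, put $h_\theta(x)=\mathbb Eh((1-\theta)x+\theta Z)$. This is a smooth solution of (11) on $U'+A$, for some open convex neighborhood $U'$ of $U$ in $V$.

Put $\epsilon_\theta=(\sqrt\epsilon-\theta\Delta)^2$. Let $(X,Y)\sim P$, where $X\in U$ and $W(P,P_*)\le\epsilon_\theta$, and take $(X,Y)$, $Z$ and $\zeta$ independent. By Minkowski's inequality, the law of $((1-\theta)X+\theta Z+R\zeta,\,Y)$ is feasible for $L_r^R$ when $R$ is large. Jensen's inequality over $(Z,\zeta)$, followed by bounded convergence along the subsequence, gives $\mathbb E_P\,\ell(h_\theta(X),Y)\le\lambda$.

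If only $W(P,P_*)\le\epsilon$, apply this bound to $(\epsilon_\theta/\epsilon)P+(1-\epsilon_\theta/\epsilon)\bar P$. Since $\ell\ge0$, we conclude that $L_r(h_\theta)\le\lambda\epsilon/\epsilon_\theta$.

*Step 3: identifying the solutions.* On $U'$, the function $h_\theta$ is annihilated by $\prod_{i\in T}\partial_{Qe_i}$ for every $|T|=k+1$. These operators are real and homogeneous, so real parts of Taylor truncations of entire solutions are again solutions. By the approximation theorem, $h_\theta$ is a uniform limit on $U$ of polynomial solutions. We claim that these lie in $\mathcal H_k$.

If at most $k$ of the vectors $Qe_i$ are nonzero, then $V=V_S$ for some $|S|\le k$, and the claim is immediate. Otherwise, apply the product theorem to the nonzero forms $\partial_{Qe_i}$, with $t=k+1$. In each degree, differentiation is a nondegenerate pairing between operators and polynomials. So a polynomial annihilated by an intersection of homogeneous ideals is a sum of polynomials annihilated by the individual ideals.

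Consider one ideal $\mathfrak p^{\,k+1-|S|}$, where $S=S(\mathfrak p)$ and $|S|\le k$. The polynomials it annihilates have degree at most $k-|S|$ along $\operatorname{span}\{Qe_i:i\notin S\}$. The orthogonal complement of this span in $V$ is $V_S$. They are therefore sums of products $p\,g$, with $p\in\mathcal P_{k-|S|}$ and $g$ a polynomial on $V_S$. This proves the claim.

Thus $\inf_{\mathcal H_k}L_r\le\lambda\epsilon/\epsilon_\theta$. Letting $\theta\to0$ completes the proof. ∎
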